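# Tight Bounds for Local Minima of Non-convex Stochastic Neighbor Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic neighbor embedding (SNE) is a standard example of non-convex composition optimization, where algorithms are compared by the cost of reaching a stationary point. For SNE, stationarity guarantees nothing, because the constant embedding is stationary. We ask how far from optimal a *local minimum* can be. For $n$ points in dimension $d\le n^{1/200}$, with the attractive term exaggerated by a factor $1+\lambda$, the worst-case error is
$$\Theta\big(\min\{\log n,\ (1+1/\lambda)^2\log^2 n/d\}\big),$$
with absolute constants. The upper bound holds in every dimension and for every input, with no constraint or norm penalty. Without exaggeration, a planar local minimum can be asymptotically as bad as the constant embedding, and an error of order $\log n$ survives up to dimension $n/2$.

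## 1 Introduction

This paper concerns the non-convex problem
$$\min_{X\in(\mathbb R^d)^n}\Big\{f_\lambda(X)=\frac1n\sum_{i=1}^n\Big[(1+\lambda)\sum_{j\ne i}p_{ij}\|x_i-x_j\|^2+\log\sum_{j\ne i}e^{-\|x_i-x_j\|^2}\Big]\Big\},\tag{1}$$
where $\lambda\ge0$ and the *affinity matrix* $P=(p_{ij})$ is non-negative, with zero diagonal and unit row sums. For $\lambda=0$ this is the SNE loss of Hinton and Roweis [2], per point and up to an additive constant. The factor $1+\lambda$ is called *exaggeration*. It was introduced for the first iterations of t-SNE [3], and is also used throughout the run [4].

Liu, Liu and Tao [1] wrote SNE as a composition of two finite sums and made it the main example for their variance reduced method SCVR. Under their assumptions, SCVR reaches $\mathbb E\|\nabla f\|^2\le\varepsilon$ with $O(n^{4/5}/\varepsilon)$ queries. Later methods need $O(n+\sqrt n/\varepsilon)$ [5, 6].

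However, $X=0$ is a stationary point of (1), and its loss $\log(n-1)$ is the largest that a stationary point can have. Local methods are useful for SNE only if they reach something better, such as a local minimum. This raises two questions.

- How much worse than the global optimum can a local minimum be?
- The user chooses $d$ and $\lambda$. For which choices is every local minimum good, whatever the data?

| Points considered | Regime | Worst-case error |
|---|---|---|
| Stationary points, the target of [1, 5, 6] | all $d$ and $\lambda$ | up to $\log(n-1)$ |
| Local minima, by standard factorization arguments [12, 15] | $d\ge n-1$ | $0$ |
| Local minima, Theorem 3 | $\lambda=0$, $2\le d=o(n/\log n)$ | $\log n-o(1)$ |
| Local minima, Corollary 2 | $\lambda\ge 0$, $d\le n^{1/200}$ | $\Theta(\min\{\log n,(1+1/\lambda)^2\log^2n/d\})$ |

*Table 1: Guarantees for problem (1).*

### 1.1 Results

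Put $\theta=\lambda/(1+\lambda)$, and let $f_\lambda^*$ be the infimum of $f_\lambda$ over embeddings of *all* dimensions. For $\lambda>0$, we show that every second-order stationary point $X$ satisfies
$$\Big(1-\frac{216\log n}{\theta^2d}\Big)f_\lambda(X)\le f_\lambda^*+\frac2n .$$
We also construct inputs with a strict local minimum that is beaten, in the *same* dimension, by $\Omega(\min\{\log n,\log^2n/(\theta^2d)\})$. Within the range $d\le n^{1/200}$, this gives two thresholds:

- the worst-case error is $o(\log n)$ exactly when $d\gg\theta^{-2}\log n$;
- it is $o(1)$ exactly when $d\gg\theta^{-2}\log^2n$.

Neither parameter suffices alone. No exaggeration helps in the plane, and dimension $n/2$ does not help when $\lambda=0$.

### 1.2 Our Technique

For the upper bound, we test the Hessian along a random projection of a competing embedding. This idea comes from [13], and appears for distance problems in [15, Lemma 3.3]. Its error involves products of squared distances, and nothing in (1) bounds them. Three steps overcome this.

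- We first map the competitor onto a sphere by Schoenberg's transform [18].
- We apply the same test to the transform of $X$ itself. Because of exaggeration, this yields a self-bounding inequality for the long distances of $X$.
- We show that, in each row, the damage done by the transform is paid for either by exaggeration or by a slight rescaling.

For the lower bounds, we prescribe the bad point and then design the input, as [19] does for semidefinite programs. The Hessian splits into a stress term and a stiffness term, as in prestress stability [20]. We collapse a *cluster* of points that would gain by spreading out, and surround it by a stiff *cage*. The factor $\theta^{-2}$ requires a cage in equilibrium at squared radius of order $\theta^{-1}\log n$. We build it from random vertices of a cube.

### 1.3 Related work

Guarantees for neighbor embeddings mostly concern global minimizers or the early iterations, often on clustered data [7, 8, 9]. Haridas and Murray [10] study the abundance of critical points of t-SNE. Vladymyrov [11] uses an extra dimension heuristically to escape local minima. We know of no earlier non-trivial bound on the loss of all local minima of (1) for arbitrary inputs and $d\ll n$.

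Problem (1) is convex in the Gram matrix of $X$, so it is a Burer–Monteiro factorization [12]. Approximate optimality of second-order points is known for classes of constrained semidefinite programs [13, 14]. For the squared-stress with complete and exact distances, a few extra dimensions remove all spurious local minima [15, 16], and one suffices [17]. These results do not cover (1), which is unconstrained and whose pair weights are arbitrary and can vary exponentially.

## 2 Preliminaries

Throughout, $n\ge5$, $\ell=\log n$, $\alpha=1+\lambda$ and $\theta=\lambda/\alpha$. For the embedding $X$ under study, let
$$D_{ij}=\|x_i-x_j\|^2,\qquad q_{ij}=\frac{e^{-D_{ij}}}{\sum_{k\ne i}e^{-D_{ik}}}\quad(j\neq i),\qquad q_{ii}=0,$$
and $Q=(q_{ij})$. The denominator is the *normalizer* of row $i$. A competing embedding is denoted by $Z$, and its squared distances by $\Delta_{ij}$.

We write $\mathbb E_q[h]=\frac1n\sum_{i\ne j}q_{ij}h_{ij}$, and similarly $\mathbb E_p$. The mean entropy is $H=\mathbb E_q[\log(1/q)]\le\log(n-1)$. Note that $f_\lambda\ge f_0\ge0$.

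**Definition 1.** $X$ is *$\varepsilon$-stable* if $\langle\nabla f_\lambda(X),X\rangle\le\varepsilon$ and $\nabla^2f_\lambda(X)\succeq-\frac{\varepsilon}{nd}I$. In particular, second-order stationary points are $0$-stable.

**Definition 2.** $\mathrm{Gap}_\lambda(n,d)$ is the supremum of $f_\lambda(X)-\inf_{(\mathbb R^d)^n}f_\lambda$ over all affinity matrices and all local minima $X\in(\mathbb R^d)^n$.

For a matrix $W$ and a displacement $V=(v_i)$, put $e_{ij}=\langle x_i-x_j,v_i-v_j\rangle$ and define
$$S_W(X,V)=\sum_{i,j}W_{ij}e_{ij},\qquad S_W(V)=\sum_{i,j}W_{ij}\|v_i-v_j\|^2,\qquad \mathcal F(V)=\sum_i\mathrm{Var}_{j\sim q_i}(e_{ij}).$$
For an index set $\mathcal B$, let $\bar v_{\mathcal B}$ be the mean of $v_i$ over $\mathcal B$, and let $\mathrm{Var}_{\mathcal B}(V)$ be the mean of $\|v_i-\bar v_{\mathcal B}\|^2$.

**Lemma 1.** Let $W=\alpha P-Q$, $u=\Delta-D$, and $\mathrm{KL}_i=\sum_jq_{ij}u_{ij}+\log\sum_jq_{ij}e^{-u_{ij}}\ge0$. Then
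$$nf_\lambda(Z)=nf_\lambda(X)+S_W(Z)-S_W(X)+\textstyle\sum_i\mathrm{KL}_i,\tag{2}$$
$$nf_\lambda(X+tV)=nf_\lambda(X)+2tS_W(X,V)+t^2[S_W(V)+2\mathcal F(V)]+O(t^3),\tag{3}$$
$$f_\lambda(X)-H=\alpha\mathbb E_p[D]-\mathbb E_q[D]=\tfrac12\langle\nabla f_\lambda(X),X\rangle.\tag{4}$$

By (4), every stationary point has loss $H\le\log(n-1)$. The lemmas are proved in Section 6 and the theorems in Section 7.

## 3 Upper bound for SNE with exaggeration

### 3.1 Bounds at a stable point

Assume $\lambda>0$. Set $\kappa=\theta/4$, $R=\theta d/8$ and $\delta=\ell/(\theta^2d)$, so that $\kappa/R=2/d$. For $t\ge0$ define
$$\phi(t)=R(1-e^{-t/R}),\qquad\psi(t)=t-\phi(t),\qquad\chi(t)=\phi(t)-\frac\kappa R\phi(t)^2 .$$

**Lemma 2.** If $X$ is $\varepsilon$-stable, then every $Z$, of any dimension, satisfies
$$\mathbb E_q[\phi(\Delta)]\le\alpha\mathbb E_p[\phi(\Delta)]+\frac\kappa R\mathbb E_q[D\,\phi(\Delta)]+\frac\varepsilon2 .$$

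**Lemma 3.** If $X$ is $\varepsilon$-stable, then $\kappa\,\mathbb E_q[\psi(D)]\le96\delta(H+1/n)+8\varepsilon/\theta$.

**Lemma 4.** Suppose $c=1-120\delta>0$. For $t_1,\dots,t_{n-1}\ge0$ with minimum $r$,
$$c\log\sum_je^{-\chi(t_j)/c}\le\log\sum_je^{-t_j}+\alpha\psi(r)+\frac1n .$$

### 3.2 Optimality analysis

**Theorem 1.** For every $P$, $d$ and $\lambda>0$, every $\varepsilon$-stable point satisfies
$$\Big(1-\frac{216\log n}{\theta^2d}\Big)f_\lambda(X)\le f_\lambda^*+\frac2n+\frac{9\varepsilon}\theta .$$

A second-order stationary point has $f_\lambda(X)\le\ell$, so it is within $216\ell^2/(\theta^2d)+2/n$ of $f_\lambda^*$. Since $f_\lambda(Z)=f_0(Z)+\lambda\mathbb E_p[\Delta]$, and $1/\theta\le2/\lambda$ for $\lambda\le1$, we also get a guarantee for the original loss.

**Corollary 1.** Let $d\ge\ell^2$ and $\lambda=(\ell^2/d)^{1/3}$. Every second-order stationary point $X$ of $f_\lambda$ satisfies, for every $Z$,
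$$f_0(X)\le f_0(Z)+(\mathbb E_p[\Delta]+864)(\ell^2/d)^{1/3}+2/n .$$

**Remark 1.** Theorem 1 applies to the output of saddle-escaping methods. Let $\tilde f=f_\lambda+\mu\|X\|^2$ with $\mu=\varepsilon/(4nd)$. If $\|\nabla\tilde f(X)\|^2\le8\mu\varepsilon$ and $\nabla^2\tilde f(X)\succeq-2\mu I$, then $X$ is $\varepsilon$-stable, because
$$\langle\nabla f_\lambda,X\rangle\le\|\nabla\tilde f\|\|X\|-2\mu\|X\|^2\le\varepsilon .$$

## 4 Lower bound for SNE with exaggeration

### 4.1 Construction of local minima

**Lemma 5.** Suppose $X$ affinely spans $\mathbb R^d$, and a set $\mathcal B$ of at least two of its points sits at the origin.

(a) Let $W\ge-Q$ entrywise have zero diagonal and row sums $\lambda$. Suppose that for some $c<2$ and all $V$ we have $S_W(X,V)=0$ and $S_W(V)\ge-c\,\mathcal F(V)$. Then $P=(Q+W)/\alpha$ is an affinity matrix, and $X$ is a local minimum of $f_\lambda$, strict up to rigid motions.

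(b) For $j\notin\mathcal B$ let $\mu_j=\sum_{i\in\mathcal B}q_{ji}$. If $\sum_j\mu_jx_jx_j^{\mathsf T}\succeq sI$, then $\mathcal F(V)\ge s\,\mathrm{Var}_{\mathcal B}(V)$.

The next lemma supplies the blocks of the cage. From here on, $o(\cdot)$ refers to $n\to\infty$, uniformly in $d$ and $\lambda$.

**Lemma 6.** Let $n$ be large, $\ell/2<d\le n^{1/200}$, and $\beta=\max\{2\theta,\sqrt{\ell/d}\}$. There exist

- a number $\rho\in[10^{-8}\ell/\beta,\ \ell/\beta]$,
- points $y_1,\dots,y_K$ in dimension at most $d/4$, with a common squared norm at most $2\rho/3$, and
- a $K\times K$ matrix $W^0$ with zero diagonal and row sums $\lambda$,

such that:

(a) $\sum_{k\ne j}e^{-\|y_j-y_k\|^2}\le ne^{-\rho}$ for all $j$;

(b) $W^0_{jk}\ge-e^{-\|y_j-y_k\|^2}/(3ne^{-\rho})$;

(c) the form $S_{W^0}$ is positive semidefinite and vanishes at $(y_j)$;

(d) $\min\{n/K,e^\rho\}\ge d^4$, and $n/K$ times the number of distinct $y_j$ is at most $e^{d/800}$.

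### 4.2 Gap analysis

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $1\le d\le n^{1/200}$ and $\lambda\ge0$,
$$\mathrm{Gap}_\lambda(n,d)\ge c\min\Big\{\log n,\frac{\log^2n}{\theta^2d}\Big\}.$$
The second entry is read as $+\infty$ when $\lambda=0$.

Together with Theorem 1 and the bound $\mathrm{Gap}_\lambda\le\log n$, this determines the gap.

**Corollary 2.** In the same range, $\mathrm{Gap}_\lambda(n,d)=\Theta(\min\{\log n,\log^2n/(\theta^2d)\})$.

**Remark 2.** Since $f^*_\lambda\le\log n$, the relative error $\log n/(\theta^2d)$ in Theorem 1 is also optimal in this range. Appendix B shows that our lower bounds still hold when $P$ must be computed from Euclidean data, as it is in [1, 2].

## 5 SNE without exaggeration

For $\lambda=0$ we can find the leading constant and treat much larger dimensions.

**Theorem 3.** For $2\le d\le n-3$,
$$\Big(1-\frac dn\Big)\log(n-d-1)\le\mathrm{Gap}_0(n,d)\le\log(n-1).$$
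For $d\ge n-2$, $\mathrm{Gap}_0(n,d)=0$.

**Remark 3.** The experiments in [1] use $d=2$ and $\lambda=0$. In that setting, the worst-case errors of local minima and of arbitrary stationary points differ by $o(1)$.

## 6 Bound analysis

### 6.1 The expansions

**Proof of Lemma 1.** In passing from $X$ to $Z$, the log-normalizer of row $i$ changes by $\log\sum_jq_{ij}e^{-u_{ij}}$. This gives (2), and $\mathrm{KL}_i\ge0$ is Jensen's inequality.

For $Z=X+tV$ we have $u_{ij}=2te_{ij}+t^2\|v_i-v_j\|^2$, so $\mathrm{KL}_i=2t^2\mathrm{Var}_{q_i}(e_{ij})+O(t^3)$. This gives (3).

Finally, $\log(1/q_{ij})$ equals $D_{ij}$ plus the log-normalizer. This fact and (3) with $V=X$ give (4). ∎

### 6.2 The bounds at a stable point

**Proof of Lemma 2.** By Lemma 8(i), there are vectors $w_i\in\mathbb R^n$ with $\langle w_i,w_j\rangle=\frac R2e^{-\Delta_{ij}/R}$. Thus $\|w_i-w_j\|^2=\phi(\Delta_{ij})$. Let $v_i=\Gamma w_i$, where $\Gamma$ is a $d\times n$ matrix of independent $N(0,1/d)$ entries. Then
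$$\mathbb E\|v_i-v_j\|^2=\phi(\Delta_{ij}),\qquad\mathbb Ee_{ij}^2=D_{ij}\phi(\Delta_{ij})/d,\qquad\mathbb E\|V\|^2=nR/2 .$$
Stability and (3) give $\frac1n[S_W(V)+2\mathcal F(V)]\ge-\frac{\varepsilon}{2nd}\|V\|^2$. Bound each variance by the second moment, take expectations, and use $R\le d$. ∎

**Proof of Lemma 3.** Let $A^2=\mathbb E_q[\psi(D)]$, $r_i=\min_{j\ne i}D_{ij}$ and $a^2=\frac1n\sum_i\psi(r_i)$. Then
$$\alpha a^2\le\alpha\mathbb E_p[D]-\alpha\mathbb E_p[\phi(D)]\overset{①}{\le}A^2+\frac\kappa R\mathbb E_q[D\phi(D)]+\varepsilon\overset{②}{\le}(1+2\kappa)A^2+\varepsilon,$$
where ① combines (4) with Lemma 2 for $Z=X$, and ② is Lemma 7(i). By Lemma 7(v), $a\le(1-\kappa)A+\sqrt\varepsilon$.

Next, $D_{ij}-r_i\le\log(1/q_{ij})$. Lemma 7(ii) and Minkowski's inequality therefore give $A\le a+h$, where $h^2=\mathbb E_q[\log^2(1/q)]/(2R)$.

Split the entries at $q_{ij}=n^{-3}$. Since $q\log^2(1/q)$ increases on $(0,e^{-2}]$,
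$$\mathbb E_q[\log^2(1/q)]\le3\ell H+9\ell^2/n^2\le3\ell(H+1/n).$$
Hence $h^2\le12\theta\delta(H+1/n)$. The two bounds relating $a$ and $A$ give $\kappa A\le h+\sqrt\varepsilon$, so $\kappa A^2\le\frac8\theta(h^2+\varepsilon)$. ∎

**Proof of Lemma 4.** We claim that
$$\chi(t)\ge r-\alpha\psi(r)+c\min\{t-r,2\ell\}\qquad(t\ge r).\tag{5}$$
As $\chi$ is increasing, we may assume $t\le r+2\ell$. By Lemma 7(iv), $\chi(t)\ge t-(1+2\kappa)\psi(t)$.

- If $r\ge8\ell/\theta$, then $t\le(1+\kappa)r$. Lemma 7(i) and (v) give $(1+2\kappa)\psi(t)\le\alpha\psi(r)$, and (5) follows.
- If $r<8\ell/\theta$, then $t\le10\ell/\theta$. On $[r,t]$ we have $\chi'\ge1-\frac32\cdot\frac{10\ell}{\theta R}=c$. Also $\chi(r)\ge r-\alpha\psi(r)$, and (5) follows.

By (5), the left side of the lemma is at most
$$-r+\alpha\psi(r)+c\log\Big(\sum_je^{-(t_j-r)}+\frac1n\Big).$$
The sum is at least $1$ and $c\le1$, which completes the proof. ∎

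### 6.3 The bounds for the constructions

**Proof of Lemma 5.** (a) By (3), $X$ is stationary, and its Hessian dominates a positive multiple of $\mathcal F$.

Suppose $\mathcal F(V)=0$. Then $e_{ij}$, for $j\neq i$, is constant in each row, and so constant overall by symmetry. Two points coincide, so the constant is $0$. After translating so that $x_1=v_1=0$, we get $\langle x_i,v_j\rangle+\langle x_j,v_i\rangle=0$ for all $i,j$. The $x_i$ span $\mathbb R^d$, so $v_i=\Omega x_i$ for a skew-symmetric $\Omega$.

Thus the Hessian is positive definite on the orthogonal complement of the infinitesimal rigid motions. Given $Y$ near $X$, replace it by its congruent copy closest to $X$. Then $Y-X$ lies in that complement, and Taylor's theorem applies.

(b) Row $j$ is uniform on $\mathcal B$. By the law of total variance, its variance is at least $\mu_j$ times the variance of $\langle x_j,v_i\rangle$ over $i\in\mathcal B$. Sum over $j$. ∎

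**Proof of Lemma 6.** Note that $\beta\le2$. If $\beta\ge1/30$, take $\rho=\min\{\ell/2,d/1000\}$ and $K=\lfloor ne^{-\rho}\rfloor$. Put all $y_j=0$ and $W^0_{jk}=\lambda/(K-1)$ for $j\ne k$. All claims then hold for large $n$.

Now let $\beta<1/30$. Then $\lambda\le\beta$ and $d\ge900\ell$. Put
$$K=\lfloor\sqrt n\rfloor,\qquad d_0=\lfloor10^{-7}\ell/\beta^2\rfloor,\qquad\gamma=\tanh\beta,\qquad\gamma'=\gamma+10\beta .$$
We have $d_0\le d/4$, $d_0+1\le K^{0.01}$ and $\beta^2\ge K^{-0.01}$. On $\{\pm1\}^{d_0}$ with the uniform measure, define the kernels
$$T_\gamma(\xi,\xi')=\prod_s(1+\gamma\xi_s\xi'_s),\qquad h=\tfrac1{10}(T_{\gamma'}-T_\gamma)-\beta\langle\xi,\xi'\rangle .$$

The operator with kernel $T_\gamma$ multiplies monomials of degree $r$ by $\gamma^r$. So the operator $\mathcal H$ with kernel $h$ annihilates affine functions, and $\|\mathcal H\|\le(11\beta)^2/10\le\beta/2$. Also $\|T_\gamma(\xi,\cdot)\|_p\le e^{p\gamma^2d_0/2}$. Hence $T_\gamma(\xi,\cdot)$ and $h(\xi,\cdot)$ have $L^{100}$ norm at most $K^{0.01}$.

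*Sampling.* Draw $\xi_1,\dots,\xi_K$ independently and let $h_j=h(\xi_j,\cdot)$. Let $\Phi$ have rows $K^{-1/2}(1,\xi_j^{\mathsf T})$. Let $U$ have zero diagonal and entries $U_{jk}=h(\xi_j,\xi_k)/K$. With probability $1-o(1)$:

1. $\frac1K\sum_{k\ne j}T_\gamma(\xi_j,\xi_k)\le2$ for all $j$;
2. all entries of $\Phi^{\mathsf T}\Phi-I$ and of $\sqrt K\,U\Phi$ are $O(K^{-0.4})$;
3. $K(U^2)_{jk}=\langle h_j,h_k\rangle+O(K^{-0.4})$ for all $j,k$;
4. $\|\frac1K\sum_jh_j\otimes h_j-\mathcal H^2\|\le K^{-0.4}$.

To see this, condition on at most two samples. Each quantity in 1–3 is then $1/K$ times a sum of between $K-2$ and $K$ independent terms of $L^{50}$ norm at most $K^{0.02}$. By Lemma 8(iii) and Markov's inequality, it deviates from its mean by more than $K^{-0.4}$ with probability $O(K^{-4})$. There are $O(K^2)$ such quantities. For 4, the expected squared Frobenius norm is at most $\|h_1\|_2^4/K\le K^{-0.96}$.

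*The stress.* The matrix $(\langle h_j,h_k\rangle/K)$ has the same norm as $\frac1K\sum_jh_j\otimes h_j$. So 3 and 4 give $\|U\|^2\le\beta^2/4+O(K^{-0.4})\le\beta^2$. Let $\Pi$ be the orthogonal projection onto the columns of $\Phi$, and set
$$L=(I-\Pi)(\beta I-U)(I-\Pi).$$
Then $L\succeq0$ and $L\Phi=0$.

The rows of $\Phi$ have norm at most $K^{-0.49}$, and those of $U\Phi$ have norm $O(K^{-0.89})$. Both $\|\Phi^{\mathsf T}\Phi-I\|$ and $\|\Phi^{\mathsf T}U\Phi\|$ are $O(K^{-0.39})$. Since $\Pi=\Phi(\Phi^{\mathsf T}\Phi)^{-1}\Phi^{\mathsf T}$, all entries of $\Pi-\Phi\Phi^{\mathsf T}$, $U\Pi$ and $\Pi U\Pi$ are $O(K^{-1.3})=o(\beta/K)$. Therefore $L_{jj}=(1+o(1))\beta$, and for $j\ne k$,
$$-KL_{jk}=(1+o(1))\beta+\tfrac1{10}(T_{\gamma'}-T_\gamma)(\xi_j,\xi_k).$$

With $\bar L=\mathrm{tr}(L)/K$, define
$$W^0_{jk}=\frac\lambda{\bar L}\Big(-L_{jk}+\frac{L_{kk}-L_{jj}}K\Big)\qquad(j\ne k).$$
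The row sums equal $\lambda$. The second summand is antisymmetric, so it does not affect $S_{W^0}$, and $S_{W^0}(V)=2(\lambda/\bar L)\,\mathrm{tr}(V^{\mathsf T}LV)$. Since $\lambda\le\beta$ and $T_{\gamma'}\ge0$, we have $W^0_{jk}\ge-T_\gamma(\xi_j,\xi_k)/(6K)$.

*The points.* Let $y_j=\sqrt{\beta/2}\,\xi_j$, which gives (c). Then
$$e^{-\|y_j-y_k\|^2}=\zeta\,T_\gamma(\xi_j,\xi_k),\qquad\zeta=(e^{-\beta}\cosh\beta)^{d_0}.$$
Define $\rho$ by $ne^{-\rho}=2K\zeta$, which gives (a) and (b). Explicitly,
$$\rho=\log\frac n{2K}+d_0(\beta-\log\cosh\beta),$$
so $0.9\beta d_0\le\rho\le\ell/2+\beta d_0$. This gives the range of $\rho$ and $\|y_j\|^2=\beta d_0/2\le2\rho/3$. Finally, (d) follows from $e^\rho\ge n/(2K)\ge d^4$ and $n\le e^{d/900}$. ∎

## 7 Proofs of the optimality and gap analyses

### 7.1 The upper bound

**Proof of Theorem 1.** We may assume $216\delta<1$. Fix $Z$, and let $c=1-120\delta$ and $r_i=\min_{j\ne i}\Delta_{ij}$. Lemma 2 and Lemma 7(iii) give
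$$\mathbb E_q[\chi(\Delta)]\le\alpha\mathbb E_p[\phi(\Delta)]+\kappa\mathbb E_q[\psi(D)]+\varepsilon/2 .\tag{6}$$
Hence
$$cH\overset{①}{\le}\mathbb E_q[\chi(\Delta)]+\frac cn\sum_i\log\sum_{j\ne i}e^{-\chi(\Delta_{ij})/c}\overset{②}{\le}f_\lambda(Z)+\kappa\mathbb E_q[\psi(D)]+\frac\varepsilon2+\frac1n .$$
Here ① is Gibbs' inequality in each row. Step ② uses (6), Lemma 4 and $\phi(\Delta_{ij})+\psi(r_i)\le\Delta_{ij}$.

Lemma 3 now yields
$$(1-216\delta)H\le f_\lambda(Z)+2/n+8\varepsilon/\theta+\varepsilon/2 .$$
By (4), $f_\lambda(X)\le H+\varepsilon/2$. Take the infimum over $Z$. ∎

### 7.2 The lower bound in low dimension

**Proof of Theorem 2 for $d\le\ell/2$.** We show that the gap is $\Omega(\ell)$.

*The embedding.* Let $\eta>0$ be a sufficiently small absolute constant. The cage $\mathcal C$ has $N=t2^d$ points, with $t\ge2$ at each vertex of $\{\pm a\}^d$. The other $g=n-N$ points form the cluster $\mathcal B$ at the origin. Choose $t$ so that $\eta N\le g\le2\eta N$. Put
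$$y=e^{-da^2},\qquad\varrho=\Big(\frac{2e^{-a^2}}{1+e^{-4a^2}}\Big)^d .$$
The base of $\varrho$ exceeds $1.038$ at $a^2=0.55$ and is below $1$ at $a^2=1$. So we can choose $a^2\in[0.55,1]$ such that either $\varrho=100$, or $1\le\varrho<100$ and $d<124$.

A cage row has normalizer $Ny/\varrho-1+gy$, which is within a factor $2$ of $Ny/\varrho$. A cluster row has the larger normalizer $Ny+g-1$.

Let $\mu$ be the mass that a cage row of $Q$ puts on $\mathcal B$, let $\nu$ be the mass that a cluster row puts on $\mathcal C$, and let $m=N\mu+g\nu$. Then $g\nu\le N\mu$ and $\varrho g/2\le N\mu\le2\varrho g$. It follows that
$$m\le2N\mu,\qquad m\le800\eta N,\qquad3g(1-\nu)\le0.06\,m .\tag{7}$$
For the last bound, use $m\ge50g$ when $\varrho=100$. Otherwise use $m\ge g/2$ and $1-\nu\le2\eta e^{124}\le0.01$.

*The stress.* Split $\mathcal B$ into groups of two or three, and let $\pi(i)\ne i$ belong to the group of $i$.

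- In a cluster row $i$, put $W_{ij}=-q_{ij}+\alpha\mathbf 1[j=\pi(i)]$ for all $j$.
- In a cage row $j$, put $W_{ji}=-q_{ji}$ on $\mathcal B$ and $W_{jk}=m/(2N^2)$ on $\mathcal C\setminus\{j\}$. Then add, on one point coincident with $x_j$, the amount that makes the row sum $\lambda$. By (7), this amount is non-negative.

Let $U=\frac1g\sum_{i\in\mathcal B}\|v_i-\bar v_{\mathcal C}\|^2$. The pairs between $\mathcal B$ and $\mathcal C$ contribute $-m(U+\mathrm{Var}_{\mathcal C}(V))$ to $S_W(V)$. The uniform weights in $\mathcal C$ contribute $m\mathrm{Var}_{\mathcal C}(V)$. All other terms join coincident points.

Since $\bar x_{\mathcal C}=0$, polarization gives $S_W(X,V)=0$. The negative weights inside $\mathcal B$ contribute at least $-3g(1-\nu)U$. Thus, by (7),
$$S_W(V)\ge-1.06\,mU .\tag{8}$$

*The stiffness.* Translate $V$ so that $\bar v_{\mathcal C}=0$. For $j\in\mathcal C$, let $\xi_j=x_j/a$ and $\bar e_j=\sum_kq_{jk}e_{jk}$. Define the vectors
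$$b=\frac1N\sum_{j\in\mathcal C}\xi_j\langle x_j,v_j\rangle,\qquad w=\frac1N\sum_{j\in\mathcal C}\xi_j\bar e_j .$$
For $i\in\mathcal B$ we have $\frac1N\sum_{j\in\mathcal C}\xi_je_{ij}=b-av_i$. The coordinates of $\xi_j$ are orthonormal functions of $j$ with mean zero. By Bessel's inequality, the pairs between $\mathcal B$ and $\mathcal C$ contribute to $\mathcal F$ at least
$$\frac1g\sum_{i\in\mathcal B}\big[N\mu\|av_i-b+w\|^2+g\nu\|av_i-b\|^2\big]\ge0.99a^2mU-198m(\|b\|^2+\|w\|^2).\tag{9}$$

For the pairs inside $\mathcal C$, draw $(j,k)\in\mathcal C^2$ with probability proportional to $e^{-D_{jk}}$, allowing $k=j$. These pairs contribute at least $\frac N4\mathbb E(e_{jk}-\bar e_j)^2$. One factor $2$ comes from the normalizer. The other covers the term $k=j$, which equals the term of a coincident point.

The law of $(j,k)$ is symmetric. Given $j$, the coordinates of $\xi_k$ are independent and $\mathbb E[\xi_k\mid j]=\vartheta\xi_j$, where $\vartheta=\tanh2a^2\in[0.8,0.97]$. Using $\bar v_{\mathcal C}=0$, we obtain
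$$\mathbb E[\xi_je_{jk}]=\mathbb E[\xi_ke_{jk}]=\mathbb E[(\xi_j+\xi_k)\langle x_j-x_k,v_j\rangle]=(1-\vartheta^2)b .$$
Also $\mathbb E[\xi_j\bar e_j]=w$ and $\mathbb E[\xi_k\bar e_j]=\vartheta w$. Applying Bessel's inequality to $\xi_j$ and to $\xi_k$ gives
$$\mathbb E(e_{jk}-\bar e_j)^2\ge\max\{\|(1-\vartheta^2)b-w\|^2,\ \|(1-\vartheta^2)b-\vartheta w\|^2\}\ge c_0(\|b\|^2+\|w\|^2),$$
with $c_0>0$ absolute.

By (7), for small $\eta$ this absorbs the last term of (9). So $\mathcal F(V)\ge0.54\,mU$. Since $1.06/0.54<2$, inequality (8) and Lemma 5(a) show that $X$ is a local minimum.

*The competitor.* The matrix $P$ has no entry between $\mathcal B$ and $\mathcal C$, or between different groups. Move the groups far from the cage and from one another. The attraction is unchanged, and the cage normalizers decrease. The cluster normalizers drop from at least $g-1$ to at most $2$ in the limit. So the gap is at least $\frac gn\log\frac{g-1}2=\Omega(\ell)$. ∎

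### 7.3 The lower bound in high dimension

**Proof of Theorem 2 for $d>\ell/2$.** Take $\beta$, $\rho$ and the block from Lemma 6. We show that the gap is $\Omega(\rho^2/d)$. This suffices, because $\ell^2/(\beta^2d)=\min\{\ell,\ell^2/(4\theta^2d)\}$.

*The embedding.* The cluster $\mathcal B$ has $g=b^2$ points at the origin, where $b$ is a power of $2$ and $n/8<g\le n/2$. The cage $\mathcal C$ consists of $M=\lceil n/(3K)\rceil$ copies of the block.

At least $n/10$ points remain. Put them at one distant location, the same in $X$ and $Z$, with non-negative weights of row sum $\lambda$ among themselves. These weights only increase $S_W(V)$. The other effects of these points vanish as the location recedes, so we ignore them below.

Let $d'\in\{d,\lfloor d/2\rfloor\}$ and $\rho'\in[6\rho/7,\rho]$. Using one extra coordinate, translate the block onto the sphere of squared radius $\rho'$ in $\mathbb R^{d'}$. Then apply $M$ independent uniform rotations.

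By Lemma 8(ii), two points in different copies have cosine above $1/8$ with probability at most $e^{-d/384}$. By Lemma 6(d), there are at most $e^{d/400}$ pairs of positions. So with probability $1-o(1)$,
$$\text{points in different copies are at squared distance at least }3\rho/2.\tag{10}$$

For $X$, use $d'=d$ and $\rho'=\rho$. The matrix $\frac1{|\mathcal C|}\sum_{j\in\mathcal C}x_jx_j^{\mathsf T}$ is an average of $M$ independent matrices, each with mean $\rho I/d$ and Frobenius norm at most $\rho$. By Chebyshev's inequality, it dominates $\frac\rho{2d}I$ with probability at least $1-4d^2/M=1-o(1)$. Fix an outcome with both properties.

By Lemma 6(a) and (10), the cage normalizers lie between $ge^{-\rho}$ and $2ne^{-\rho}$. The cluster normalizers lie between $g-1$ and $2g$. Lemma 5(b), with $\mu_j\ge g/(2n)$ on $\mathcal C$ and $|\mathcal C|\ge n/3$, gives
$$\mathcal F(V)\ge2\delta_0g\,\mathrm{Var}_{\mathcal B}(V),\qquad\delta_0:=\frac\rho{24d}\le\frac\beta{24}.\tag{11}$$

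*The stress.* On each copy of the block use $W^0$. By Lemma 6(b), $W^0\ge-Q$ there.

Identify $\mathcal B$ with the affine plane $\mathbb F_b^2$, and choose $k=\lceil1/(8\beta)\rceil\le\sqrt d$ directions. Let $\Pi_r$ average over the lines of direction $r$, and let $J$ average over $\mathcal B$. Since $\Pi_r\Pi_{r'}=J$ for $r\ne r'$, the matrix $\Lambda=\sum_r(\Pi_r-J)$ is an orthogonal projection. Its diagonal is constant and $o(1)$, and its entries are at least $-k/g$. Put
$$L=\omega(I-J-\Lambda)-\delta_0\Lambda,$$
where $\omega\in[0,2(\lambda+\delta_0)]$ is chosen so that the diagonal equals $\lambda$. Set $W_{ij}=-L_{ij}$ for distinct $i,j\in\mathcal B$. All remaining entries of $W$ are zero.

The row sums are $\lambda$, and on $\mathcal B$,
$$W_{ij}\ge-\frac{(k-1)\omega+k\delta_0}g\ge-\frac1{2g}\ge-q_{ij}.$$
For the middle inequality, note that $k\delta_0\le1/8$. Moreover, either $k=1$, or $\lambda\le\beta$ and $(k-1)\omega\le3/8$.

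The cluster contributes $2\,\mathrm{tr}(V^{\mathsf T}LV)\ge-2\delta_0g\mathrm{Var}_{\mathcal B}(V)$ to $S_W(V)$, and its points coincide in $X$. With Lemma 6(c) and (11), this gives $S_W(X,V)=0$ and $S_W(V)\ge-\mathcal F(V)$. By Lemma 5(a), $X$ is a local minimum.

*The competitor.* Let $\tau=\rho/200$. Place the cage in the first $\lfloor d/2\rfloor$ coordinates with $\rho'=\rho-\tau$, so that (10) holds.

Among the other coordinates, take $d''\ge d/4$ of them, with $d''$ a multiple of $k$, and assign $d''/k$ to each direction. In each such coordinate, give every line of the assigned direction an independent uniform value $\pm\sqrt{\tau/d''}$. This defines $z_i$ for $i\in\mathcal B$, with $\|z_i\|^2=\tau$.

Distances inside each block are unchanged, and so are distances between $\mathcal B$ and $\mathcal C$. Every coordinate of the cluster is annihilated by $I-J-\Lambda$. Hence
$$\mathbb E\,S_W(Z)=-2\delta_0g\,\mathbb E\mathrm{Var}_{\mathcal B}(Z)=-2\delta_0g\tau(1-1/b).$$

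In a cage row, only the distances to other copies change, and they stay in $[3\rho/2,4\rho]$. So $\mathrm{KL}_j=O(\rho e^{-\rho/2})$, which is $o(1/d)$ by Lemma 6(d).

In a cluster row, subtract $2\tau$ from every $u_{ij}$. This leaves $\mathrm{KL}_i$ unchanged. The new values are $-2\langle z_i,z_j\rangle$ on $\mathcal B$ and $-2\tau$ on $\mathcal C$, and all have non-positive mean.

If $i$ and $j$ share no chosen line, then
$$\mathbb Ee^{2\langle z_i,z_j\rangle}=\cosh(2\tau/d'')^{d''}\le e^{8\tau^2/d}.$$
At most $kb$ points share a chosen line with $i$, and each shares exactly one. For them the bound is larger by a factor $e^{2\tau/k}\le n^{0.08}$. Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}_i\le\frac{8\tau^2}d+O\Big(\frac kbn^{0.08}+e^{-\rho+2\tau}\Big)=\frac{8\tau^2}d+o(1/d).$$

Substituting in (2), with $S_W(X)=0$,
$$f_\lambda(X)-\mathbb Ef_\lambda(Z)\ge\frac gn\cdot\frac{\rho\tau}d\Big(\frac{1-1/b}{12}-\frac1{25}\Big)-o(1/d)=\Omega(\rho^2/d).$$
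Some outcome $Z\in(\mathbb R^d)^n$ does at least as well as the mean. ∎

### 7.4 The case without exaggeration

**Proof of Theorem 3.** The upper bound follows from (4).

For the lower bound, put the points $\mathcal B=\{1,\dots,g\}$, with $g=n-d\ge3$, at the origin. Take $r>s>0$, and place the other $d$ points so that their Gram matrix is $\frac{r-s}2I+\frac{r+s}2\mathbf 1\mathbf 1^{\mathsf T}$. They have squared norm $r$ and mutual squared distance $r-s$.

Each of their rows puts mass $\mu=g/(g+(d-1)e^s)$ on $\mathcal B$, which does not depend on $r$. By Lemma 5(b),
$$\mathcal F(V)\ge\mu\,\frac{r-s}2\,\mathrm{Var}_{\mathcal B}(V).$$

Obtain $P$ from $Q$ as follows. In each row $i\in\mathcal B$, move all the mass inside $\mathcal B$ to $\pi(i)$, where $\pi(1)=2$ and $\pi(i)=i-1$ otherwise. Then $W=P-Q$ is supported on coincident points, and $S_W(V)\ge-3g\mathrm{Var}_{\mathcal B}(V)$. By Lemma 5(a), $X$ is a local minimum for large $r$.

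Let $r\to\infty$ and then $s\to\infty$. The loss $f_0(X)=H$ tends to $\frac gn\log(g-1)+\frac dn\log(d-1)$. In the limiting $P$, row $i\in\mathcal B$ is concentrated on $\pi(i)$, and each outer row is uniform on the other outer points.

On a line, place $i\in\mathcal B$ at $2^iT$ and all outer points at $-T$. Then $\pi(i)$ is the unique nearest neighbor of $i$, so the loss for the limiting $P$ tends to $\frac dn\log(d-1)$ as $T\to\infty$. For fixed $T$ the loss is continuous in $P$, and the lower bound follows.

Finally, let $d\ge n-2$ and let $X$ be a local minimum. Write $S_W(V)=\mathrm{tr}(V^{\mathsf T}LV)$ with $L$ symmetric. Then $L\mathbf 1=0$, $LX=0$ and $\mathrm{tr}L=2\sum_{i,j}W_{ij}=0$.

- If $X$ has affine dimension at least $n-2$, then $L$ has rank at most one.
- Otherwise there is a direction normal to the affine hull of $X$. Displacements in that direction have $\mathcal F=0$, so $L\succeq0$ by (3).

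In both cases the zero trace forces $L=0$. Then (2) shows that $X$ is a global minimum. ∎

## 8 Conclusions

We determined the worst-case error of a local minimum of SNE up to absolute constants, jointly in the number of points, the dimension and the exaggeration. Dimension of order $\theta^{-2}\log n$ is where a guarantee for all inputs begins, and beyond it the error decays as $1/d$.

The results are worst-case statements for the Gaussian kernel. We have not optimized the constants or the exponent $1/200$, and the constants are far too large to guide practice. The Student kernel of t-SNE, and the exact order of the gap for $d$ close to $n$, are not treated here.

## Appendix A.

**Lemma 7.** For $t,u\ge0$:

(i) $\psi'=\phi/R\le t/R$, the ratio $\psi(t)/t^2$ is non-increasing, and $t\phi(t)\le2R\psi(t)$;

(ii) $\sqrt\psi$ is $(2R)^{-1/2}$-Lipschitz;

(iii) $t\phi(u)\le R\psi(t)+\phi(u)^2$;

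(iv) $\chi'\ge\max\{0,\,1-(1+2\kappa)\psi'\}$;

(v) $1+2\kappa\le\alpha(1-\kappa)^2$.

*Proof.* (i) The function $\psi'$ is concave and vanishes at $0$. So $\psi(t)\ge t\psi'(t)/2$, which gives the last two claims.

(ii) Integrating $(\phi^2)'\le2\phi$ gives $\phi^2\le2R\psi$. Now use $(\sqrt\psi)'=\phi/(2R\sqrt\psi)$.

(iii) Convexity of $\psi$ gives $t\phi(u)\le R\psi(t)+u\phi(u)-R\psi(u)$. Substitute $u=\phi(u)+\psi(u)$ and use $\phi\le R$.

(iv) We have $\chi'=(1-\psi')(1-2\kappa\psi')$.

(v) We have $(1+\theta/2)(1-\theta)\le1-\theta/2\le(1-\theta/4)^2$. ∎

**Lemma 8 (known facts).**

(i) For points $z_i$ in a Euclidean space and $R>0$, the matrix $(e^{-\|z_i-z_j\|^2/R})$ is positive semidefinite [18].

(ii) If $u$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a unit vector and $0\le t<1$, then $\Pr[\langle u,e\rangle\ge t]\le e^{-dt^2/2}$ [21, Lemma 2.2].

(iii) For independent centered real variables $Y_1,\dots,Y_K$ and $p\ge2$, we have $\|\sum_iY_i\|_p\le C_p\sqrt K\max_i\|Y_i\|_p$, where $C_p$ depends only on $p$ (Marcinkiewicz–Zygmund).

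## Appendix B. Realizing the hard affinities by data

All our local minima are strict up to rigid motions. They therefore persist, with nearly the same gap, under small changes of $P$. So we may assume $p_{ij}>0$ for all $i\ne j$.

Consider $\sum_{i\ne j}p_{ij}\Delta_{ij}+\sum_i\log\sum_{j\ne i}e^{-\Delta_{ij}}$ as a function of an arbitrary symmetric array $\Delta$. It is unchanged by adding a constant to all entries. Its $i$-th row term is at least $\min_jp_{ij}$ times the range of row $i$. Hence it attains a minimum.

At the minimum, the matrix $P'$ with entries $e^{-\Delta_{ij}}/\sum_{k\ne i}e^{-\Delta_{ik}}$ satisfies $P'+P'^{\mathsf T}=P+P^{\mathsf T}$. After adding a large constant, $\Delta$ is a perturbation of the squared distances of a large regular simplex, so it comes from data in $\mathbb R^{n-1}$. These data, with one common bandwidth, have SNE affinities $P'$. Since (1) depends on $P$ only through $P+P^{\mathsf T}$, they define the same objective.
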